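# Gap-Dependent Variance-Aware Regret with an Optimal Additive Term for Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gap-dependent regret in episodic MDPs with $S$ states, $A$ actions and horizon $H$. We prove that, with probability at least $1-\delta$, a batched version of Monotonic Value Propagation (MVP) has total regret
$$O\left(\Big(\sum_{z\in\mathcal Z_{\rm sub}}\frac{v(z)}{\Delta(z)}+\rho\,|\mathcal Z_{\rm opt}|+SAH^2L\Big)\log\frac{3SAHL}{\delta}\right),\qquad L=\log\frac{3SAH^2}{\Delta_{\min}},$$
over infinitely many episodes. Here $\Delta(z)$ and $v(z)$ are the gap and the one-step variance of the triple $z=(h,s,a)$, and $\mathcal Z_{\rm sub}$ and $\mathcal Z_{\rm opt}$ are the sets of suboptimal and optimal triples. The coefficient $\rho$ compares the variance that follows a suboptimal action with the gap of that same action.

This improves every term of the bound of Chen, Zhou, Zhang, Fazel and Du (2025). In particular, the additive term falls from $SAH^4(S\vee H)$ to $SAH^2$, and the dependence on the number of episodes disappears. We also prove that each of the three terms is necessary for algorithms with bounded regret. The lower bound for the additive term, $\Omega(SAH^2\log(H/\Delta_{\min})\log(1/\delta))$, includes its logarithmic factors.

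## 1 Introduction

In episodic reinforcement learning, an agent plays $K$ episodes in an unknown Markov decision process (MDP) and is compared with an optimal policy. The worst-case regret in time-inhomogeneous tabular MDPs is $\widetilde\Theta(\min\{\sqrt{SAH^3K},HK\})$. The MVP algorithm attains this rate for every $K$ (Z. Zhang et al., 2024).

Regret can be much smaller when suboptimal actions are separated from optimal ones by gaps, or when the MDP has little noise. Chen et al. (2025) exploit both properties. They show that MVP has regret
$$\widetilde O\left(\Big(\sum_{z\in\mathcal Z_{\rm sub}}\frac{H^2\log K\wedge \mathrm{Var}^c_{\max}}{\Delta(z)}+\frac{(H^2\wedge \mathrm{Var}^c_{\max})|\mathcal Z_{\rm opt}|}{\Delta_{\min}}+SAH^4(S\vee H)\Big)\log K\right),\tag{1}$$
where $\mathrm{Var}^c_{\max}$ is the largest expected total variance of a trajectory conditioned on visiting a given state.

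This bound has two weaknesses. First, its last term also multiplies $\log K$, so it does not become negligible as $K$ grows. It exceeds even the coarse rate $SAH^3/\Delta_{\min}$ unless $\Delta_{\min}\le 1/(H(S\vee H))$. Second, every triple is charged the same variance. One noisy action with a large gap therefore inflates the contribution of all the others. This raises the following question.

> *Can a gap-dependent bound use local variances and, at the same time, have an additive term of optimal order?*

**Our contributions.** The answer is yes. Theorem 1 improves (1) in four ways.

1. The additive term is $SAH^2$, which is smaller by a factor $H^2(S\vee H)$. This is the main contribution.
2. The coefficient of $|\mathcal Z_{\rm opt}|$ is $\rho\le (H^2\wedge\mathrm{Var}^c_{\max})/\Delta_{\min}$. It counts only variance incurred by optimal play after a mistake, and divides it by the gap of that mistake.
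3. A suboptimal triple is charged only its own variance $v(z)\le H^2\wedge\mathrm{Var}^c_{\max}$. Dann et al. (2021) obtained this numerator for StrongEuler, with an additive term quadratic in $S$. Our theorem also recovers their return-gap bound with the additive term $SAH^2$.
4. The bound holds for all $K$ at once and does not depend on $K$.

The same algorithm is minimax optimal up to logarithms for every $K$ (Theorem 2). Theorem 3 gives a lower bound for each term.

**Technical novelty.** The large additive term comes from the error $(\widehat P-P)(V^k-V^*)$, where the value estimate $V^k$ depends on the data. Z. Zhang et al. (2024) handle this dependence by a union bound over update schedules, and we adopt their idea. Two further steps make it work in a gap-dependent analysis.

The first step bounds the total variance of $V^k-V^*$ in an episode by terms of order $H^2/n$, where $n$ is a sample size. The usual bound contains terms of order $1/\sqrt n$. We use a potential that divides the squared estimation error by the remaining variance plus a constant. It is adapted from the Bellman-function proof of the Carleson embedding theorem (Nazarov et al., 2001).

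The second step replaces large batches by the true model, in the analysis only. The union bound then ranges over a finite set that does not grow with $K$.

**Paper overview.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the algorithm and the upper bounds, and Section 5 states the lower bounds. Complete proofs are in the appendices.

## 2 Related works

**Gap-dependent regrets.** Simchowitz and Jamieson (2019) proved non-asymptotic gap-dependent bounds for StrongEuler, and showed that optimistic algorithms can be forced to pay $S/\Delta_{\min}$. Dann et al. (2021) sharpened their analysis by charging errors only from the first suboptimal action onward. Our Definition 2 is modeled on the threshold condition in their Proposition 3.3. Z. Chen and Z. Zhang (2026) extend (1) to contextual action sets, with an additive term $S^2AH^4$.

Among model-free methods, AMB (Xu et al., 2021; corrected by H. Zhang et al., 2025) replaces $\mathcal Z_{\rm opt}$ by the set $\mathcal Z_{\rm mul}$ of non-unique optimal triples. Its bound is not variance-aware and costs at least $H^4$ per suboptimal triple. It can still be smaller than ours when there are few ties and $\Delta_{\min}$ is very small. H. Zhang et al. (2026) give a variance-aware bound for Q-learning.

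| Work | Numerator of $1/\Delta(z)$ | Term for optimal triples | Additive term |
|---|---|---|---|
| Simchowitz and Jamieson (2019) | $Hv(z)$ | $Hv_{\max}\lvert\mathcal Z_{\rm opt}\rvert/\Delta_{\min}$ | $SAH^4(S\vee H)$ |
| Dann et al. (2021) | $v(z)$ | $H\sum_{\mathcal Z_{\rm opt}}v(z)/\Delta_{\min}$ | quadratic in $S$ |
| Xu et al. (2021) | $H^5$ | $H^5\lvert\mathcal Z_{\rm mul}\rvert/\Delta_{\min}$ | $SAH^2$ |
| Chen et al. (2025) | $H^2\log K\wedge\mathrm{Var}^c_{\max}$ | $(H^2\wedge\mathrm{Var}^c_{\max})\lvert\mathcal Z_{\rm opt}\rvert/\Delta_{\min}$ | $SAH^4(S\vee H)$ |
| H. Zhang et al. (2026) | $H^3(v_{\max}+\beta^2)$ | $H^3(v_{\max}+\beta^2)\lvert\mathcal Z_{\rm opt}\rvert/\Delta_{\min}$ | $SAH^6/\beta$ |
| **This work** | $v(z)$ | $\rho\lvert\mathcal Z_{\rm opt}\rvert$ | $SAH^2$ |

*Table 1. Bounds simplified to a common form, without logarithmic multipliers. Here $v_{\max}=\max_zv(z)$, and $\beta\in(0,H]$ is arbitrary.*

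**Minimax and variance-dependent regrets.** MVP and its monotone bonus are due to Z. Zhang et al. (2021). Variance-dependent bounds appear in Zanette and Brunskill (2019), Zhou et al. (2023) and Z. Zhang et al. (2024). Zamir et al. (2026) remove the logarithms from the leading minimax term, with an additive term of order $S^2AH^3$.

**Bounded regret.** High-probability bounds independent of $K$ are known for bandits (Abbasi-Yadkori et al., 2011) and, in terms of $\Delta_{\min}$, for linear MDPs (W. Zhang et al., 2024). Like the former, we let confidence levels depend on sample counts instead of time.

## 3 Preliminaries

**Notations.** The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. For a distribution $p$ and a function $f$, we write $pf$ for the mean and $\mathbb V_p(f)$ for the variance. We put $N=SAH$ and $x_+=\max\{x,0\}$.

**Finite-horizon MDPs.** An episode starts at $s_1\sim\mu$. At step $h$ the agent chooses $a_h$, and we write $z_h=(h,s_h,a_h)$. A triple $z$ produces a reward with law $R_z$ and mean $r_z$. Independently, it produces a next state with law $P_z$. We make the same assumption as Chen et al. (2025).

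**Assumption 1.** Rewards are nonnegative and sum to at most $H$ on every possible trajectory.

Pairs $(h,s)$ that no policy reaches do not affect the interaction, and we ignore them. Let $\mathcal Z$ be the set of remaining triples, so $|\mathcal Z|\le N$. All value functions take values in $[0,H]$.

**Policies and learning objective.** Policies are deterministic and Markov. We use the standard value functions $V_h^\pi$, $V_h^*$ and $Q^*$, with $V_{H+1}=0$ and $V_0=\mu V_1$. The agent picks $\pi^k$ before episode $k$, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_0^*-V_0^{\pi^k}),\qquad K\in\mathbb N\cup\{\infty\}.$$

**Gap quantities.** For $z=(h,s,a)$ let $\Delta(z)=V_h^*(s)-Q^*(z)$. Put $\mathcal Z_{\rm sub}=\{\Delta>0\}$, which we assume is nonempty, and $\mathcal Z_{\rm opt}=\{\Delta=0\}$. The smallest positive gap is $\Delta_{\min}$.

A *mistake* is a visit to $\mathcal Z_{\rm sub}$. Let $\tau$ be the step of the first mistake in an episode, with $\tau=H+1$ if there is none. For $z$ at step $h$, define
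$$d_+^\pi(z)=\mathbb P^\pi[z_h=z,\ \tau\le h].$$
Telescoping the Bellman equation gives
$$V_0^*-V_0^\pi=\mathbb E^\pi\sum_{h=\tau}^H\Delta(z_h)=\sum_zd_+^\pi(z)\Delta(z)\ \ge\ \Delta_{\min}\,\mathbb P^\pi[\tau\le H].\tag{2}$$

**Variance quantities.** The one-step variance, written $\mathrm{Var}^*_h(s,a)$ by Chen et al. (2025), is
$$v(z)=\mathbb V(R_z)+\mathbb V_{P_z}(V_{h+1}^*)\le H^2.$$
The unconditional and conditional total variances are
$$\mathrm{Var}_{\max}=\max_\pi\mathbb E^\pi\sum_{t=1}^Hv(z_t),\qquad \mathrm{Var}^c_{\max}=\max_{\pi,h,s}\mathbb E^\pi\Big[\sum_{t=1}^Hv(z_t)\,\Big|\,s_h=s\Big].$$

**Definition 1 (Variance after a mistake).** For $z\in\mathcal Z_{\rm sub}$ at step $h$, let $U(z)$ be the largest expectation of $\sum_{t>h}v(z_t)$ when the trajectory starts from $z$ and then takes only optimal actions. Set
$$\rho=\max_{z\in\mathcal Z_{\rm sub}}\frac{U(z)}{\Delta(z)}.$$

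**Definition 2 (Gap allocations).** A function $g:\mathcal Z\to[0,\infty]$ is *admissible* if $\sum_zd_+^\pi(z)g(z)\le V_0^*-V_0^\pi$ for every policy $\pi$. Set
$$\Gamma=\inf_{g\text{ admissible}}\ \sum_z\frac{v(z)}{g(z)},$$
with the conventions $0/0=0$ and $0\cdot\infty=0$.

Lemma 4 shows that
$$\Gamma\le2\sum_{z\in\mathcal Z_{\rm sub}}\frac{v(z)}{\Delta(z)}+2\rho|\mathcal Z_{\rm opt}|,\qquad v(z)\le H^2\wedge\mathrm{Var}^c_{\max},\qquad\rho\le\frac{H^2\wedge\mathrm{Var}^c_{\max}}{\Delta_{\min}}.\tag{3}$$
It also shows that $\Gamma$ is at most twice the return-gap complexity of Dann et al. (2021).

## 4 Main Results

### 4.1 Algorithm Overview: Batched MVP

For $j\ge0$, *batch $j$* of a triple $z$ consists of its visits numbered $2^j,\dots,2^{j+1}-1$. The batch has size $n=2^j$. Let $\hat r$, $\hat\sigma^2$ and $\widehat P$ be its empirical reward mean, reward variance (normalized by $n$) and next-state distribution. With $\ell_j=\log(22N(j+1)^2/\delta)$, define the backup
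$$T_{z,j}V=\hat r+\widehat PV+\max\left\{2\sqrt{\frac{\mathbb V_{\widehat P}(V)\ell_j}{n}},\frac{4H\ell_j}{n}\right\}+2\sqrt{\frac{\hat\sigma^2\ell_j}{n}}+\frac{10H\ell_j}{n}.\tag{4}$$

> **Algorithm 1 (Batched MVP).** Input: $\delta\in(0,1)$. For $k=1,2,\dots$:
>
> 1. Set $V^k_{H+1}=0$. For $h=H,\dots,1$:
>    - For each $z=(h,s,a)$ with no completed batch, set $Q^k(z)=H$.
>    - For each other $z=(h,s,a)$, set $Q^k(z)=H\wedge T_{z,j}V^k_{h+1}$, where $j$ is its latest completed batch.
>    - Set $V_h^k(s)=\max_aQ^k(h,s,a)$ for every $s$.
> 2. Play a policy $\pi^k$ that is greedy for $Q^k$, and record the samples.

The doubling batches are those of Z. Zhang et al. (2024), up to indexing. Chen et al. (2025) omit them, but our proof needs them. We also keep a maximum in (4) instead of a sum, which makes the backup nonexpansive. The algorithm does not know $K$, the gaps or the variances.

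### 4.2 Gap-dependent Upper Bound

**Theorem 1.** Let $L=\log(3SAH^2/\Delta_{\min})$ and $\iota=\log(3SAHL/\delta)$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(\infty)\ \lesssim\ (\Gamma+SAH^2L)\,\iota\ \lesssim\ \Big(\sum_{z\in\mathcal Z_{\rm sub}}\frac{v(z)}{\Delta(z)}+\rho|\mathcal Z_{\rm opt}|+SAH^2L\Big)\iota .$$

**Theorem 2.** Fix $K$, and let $L'=\log(3SAHK)$ and $\iota'=\log(3SAHL'/\delta)$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\lesssim\min\Big\{\Gamma\iota',\sqrt{SAHK\,\mathrm{Var}_{\max}\,\iota'}\Big\}+SAH^2L'\iota'.$$

**Remark 1.** By (3), each term of Theorem 1 is at most the corresponding term of (1), up to the logarithms hidden there. The regret is $\widetilde O(SAH^3/\Delta_{\min})$ for every value of $\Delta_{\min}$. Taking $\delta=1/(2KH)$ gives expected regret $O((\Gamma+SAH^2L)\log(3SAHKL))$. Since $\mathrm{Var}_{\max}\le3H^2$ by Lemma 3 and regret never exceeds $HK$, Theorem 2 gives the minimax rate, up to logarithms, for every $K$.

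### 4.3 Proof Sketch

**Regret decomposition.** Let $D=V^k-V^*\ge0$, and let $\langle f\rangle$ be the expected sum of $f$ from the first mistake to the end of the episode. The regret of an episode is at most $\langle e\rangle$, where $e$ is the Bellman surplus. At a triple whose current batch has size $n$,
$$e\lesssim\sqrt{v\iota/n}+\sqrt{wx}+Hx,\qquad w=\mathbb V_P(D),\quad x\approx(\iota+\chi)/n.$$
Here $\chi$ measures how badly that batch estimates the mean and variance of $D$.

**Bounding the deviations.** A bound valid for every function $D$ would only give $\chi\lesssim S\iota$. Once the order of updates is fixed, however, $D$ at step $h+1$ is independent of the samples at step $h$. A union bound over all orders shows that $\chi$ is logarithmic on average over the batches.

**Bounding the variance of the error.** Let $y=PD$ and $\Psi=\langle(D^2-y^2)_+\rangle$. Telescoping $D^2$ gives $\langle w\rangle\le\Psi$. Let $G$ be the expected remaining variance. Telescoping $D^2/(3H^2+G)$ gives $\langle vy^2\rangle\le12H^2\Psi$. Since $D-y\le e$, these two estimates imply
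$$\Psi\lesssim H\sqrt{\Psi\langle x\rangle}+H^2\langle x\rangle.$$
Hence $\langle w\rangle\lesssim H^2\langle x\rangle$, and $\langle\sqrt{wx}\rangle\lesssim H\langle x\rangle$.

**End of proof.** Over all episodes, the terms $H\langle x\rangle$ contribute $O(SAH^2L\iota)$. The leading terms contribute $O(\sqrt{\Gamma\iota\,\mathrm{Regret}(K)})$, by Cauchy–Schwarz and admissibility. Solving for the regret gives the theorem.

## 5 Gap-Dependent Lower Bound

Fix $S,A,H$. Call a possibly randomized algorithm *$\delta$-reliable* if, for each $\Delta>0$, there is a finite $F(\Delta)>0$ such that
$$\mathbb P[\mathrm{Regret}(\infty)\le F(\Delta)]\ge1-\delta$$
on every MDP that satisfies Assumption 1 and has $\Delta_{\min}\ge\Delta$. By Theorem 1 and (3), Algorithm 1 is $\delta$-reliable.

**Theorem 3.** Let $S\ge3$, $A\ge2$, $H\ge2$ and $\delta\le2^{-9}$, and fix a $\delta$-reliable algorithm. In each case below there is an MDP with the stated properties on which the stated bound holds with probability at least $1/3$.

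**(a)** Take any $(S-1)(A-1)H$ pairs $(\Delta_i,\sigma_i)$ with $0<4\Delta_i\le\sigma_i\le H/4$. The suboptimal triples have gaps $\Delta_i$ and variances $\sigma_i^2$, we have $\rho=0$, and
$$\mathrm{Regret}(\infty)\gtrsim\sum_{z\in\mathcal Z_{\rm sub}}\frac{v(z)}{\Delta(z)}\log\frac1\delta.$$

**(b)** Take $0<4\Delta\le\sigma\le H/4$. All suboptimal triples have gap $\Delta$ and variance zero, we have $\rho=\sigma^2/\Delta$, and
$$\mathrm{Regret}(\infty)\gtrsim\rho|\mathcal Z_{\rm opt}|\log\frac1\delta.$$

**(c)** Suppose $H\ge2\lceil\log_2S\rceil+2$, and take an integer $1\le m\le S-1$. Rewards and transitions are deterministic, so $\Gamma=0$. We have $\Delta_{\min}=4^{-m}H/2$, and
$$\mathrm{Regret}(\infty)\gtrsim SAH^2\log\frac H{\Delta_{\min}}\,\log\frac1\delta.$$

**Proof sketch.** Each instance has $\Theta(SAH)$ exits, and an episode can use at most one. A reliable algorithm must rule out that any given exit is better than it appears. In (c), the exits are shared by $m$ initial states of rapidly decreasing probability. Each new initial state demands four times the accuracy of the previous one. Every exit must then be tested again, at a cost of order $H\log(1/\delta)$.

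**Discussion.** When $\delta\le1/(SAHL)$, the factor $\iota$ is of order $\log(1/\delta)$. Parts (a) and (b) then match the first two terms of Theorem 1 up to constants. Part (c) matches the third term if also $m\ge\log(SAH)$.

The lower bound of Chen et al. (2025) is consistent with Theorem 1, because every suboptimal triple in their instance has $v(z)=\Theta(\mathrm{Var}^c_{\max})$. Remark 2 in Appendix C gives an instance where our leading term is smaller than theirs by a factor $H^2$, and smaller than the return-gap bound by a factor $H$.

## 6 Conclusion

Batched MVP has a gap-dependent regret bound with local variances, an additive term of optimal order, and no dependence on the number of episodes.

The lower bounds show that each term is needed on some family of MDPs. They do not show that Theorem 1 is optimal on every instance. In particular, we do not replace $\mathcal Z_{\rm opt}$ by $\mathcal Z_{\rm mul}$, which would require a non-optimistic algorithm. We also do not know whether the additive term $SAH^2$ holds for MVP without batches.

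## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- S. Chen, R. Zhou, Z. Zhang, M. Fazel, S. S. Du (2025). Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521.
- Z. Chen, Z. Zhang (2026). Tighter regret bounds for contextual action-set reinforcement learning. arXiv:2605.15692.
- C. Dann, T. V. Marinov, M. Mohri, J. Zimmert (2021). Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. NeurIPS.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT.
- A. Garivier, P. Ménard, G. Stoltz (2019). Explore first, exploit next: The true shape of regret in bandit problems. Mathematics of Operations Research.
- F. Nazarov, S. Treil, A. Volberg (2001). Bellman function in stochastic control and harmonic analysis. Operator Theory: Advances and Applications 129.
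- M. Simchowitz, K. Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS.
- H. Xu, T. Ma, S. S. Du (2021). Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. COLT.
- G. Zamir, V. Boone, M. Zurek, Y. Chen (2026). Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.
- A. Zanette, E. Brunskill (2019). Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. ICML.
- H. Zhang, L. Xue, Z. Zheng (2026). Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752.
- H. Zhang, Z. Zheng, L. Xue (2025). Q-learning with fine-grained gap-dependent regret. arXiv:2510.06647.
- W. Zhang, Z. Fan, J. He, Q. Gu (2024). Achieving constant regret in linear Markov decision processes. NeurIPS.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du (2024). Settling the sample complexity of online reinforcement learning. COLT.
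- Z. Zhang, X. Ji, S. S. Du (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT.
- R. Zhou, Z. Zhang, S. S. Du (2023). Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. ICML.

## Appendix A. Technical Lemmas

### A.1 Concentration

Lemmas 1–3 are standard. We include proofs to fix the constants.

**Lemma 1.** Let $Y_k\in[0,b]$ be adapted, with conditional means $\bar Y_k$ given the past. Each of the following holds for all $K$ simultaneously with probability at least $1-e^{-t}$:
$$\sum_{k\le K}Y_k\le2\sum_{k\le K}\bar Y_k+bt,\qquad\qquad\sum_{k\le K}\bar Y_k\le2\sum_{k\le K}Y_k+2bt.$$

*Proof.* For $u\in[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence $\exp(\sum_k(Y_k-2\bar Y_k)/b)$ and $\exp(\sum_k(\bar Y_k/2-Y_k)/b)$ are supermartingales. Apply Ville's inequality. ∎

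**Lemma 2.** Take $n$ i.i.d. samples $Y_i$ in an interval of length $b$, with mean $\theta$ and variance $\sigma^2$. Let $\hat\theta$ and $\hat\sigma^2$ be the empirical mean and variance. Each of the three inequalities
$$\pm(\hat\theta-\theta)\le\sigma\sqrt{2t/n}+bt/n,\qquad\hat\sigma^2\le2\sigma^2+b^2t/n\tag{5}$$
fails with probability at most $e^{-t}$. With probability at least $1-4e^{-t}$, all three hold together with
$$|\hat\theta-\theta|\le2\hat\sigma\sqrt{t/n}+5bt/n.\tag{6}$$

*Proof.* The first two are Bernstein's inequality. The variables $(Y_i-\theta)^2\in[0,b^2]$ have average $\hat\sigma^2+(\hat\theta-\theta)^2$, so the third follows from Lemma 1. Outside a further event of probability $e^{-t}$, Lemma 1 also gives
$$\sigma^2\le2\hat\sigma^2+2(\hat\theta-\theta)^2+2b^2t/n.$$
If $t\ge n$, then (6) is trivial. Otherwise (5) and $\sigma\le b/2$ give $(\hat\theta-\theta)^2\le3b^2t/n$. Thus $\sigma^2\le2\hat\sigma^2+8b^2t/n$, and substituting this in (5) proves (6). ∎

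### A.2 Variance bounds

**Lemma 3.** For every policy $\pi$, the function $G_h(s)=\mathbb E^\pi[\sum_{t\ge h}v(z_t)\mid s_h=s]$ is at most $3H^2$.

*Proof.* Since $\mathbb V(R_z)\le Hr_z$, the reward variances contribute at most $H^2$. Put $u_t=V_t^*(s_t)$ and $\bar u_t=P_{z_t}V^*_{t+1}$, so that $0\le\bar u_t\le u_t\le H$. The transition variances contribute
$$\mathbb E\sum_{t\ge h}(u_{t+1}^2-\bar u_t^2)\le\mathbb E\sum_{t\ge h}(u_t^2-\bar u_t^2)\le2H\,\mathbb E\sum_{t\ge h}(u_t-\bar u_t)=2HV_h^*(s)\le2H^2.\qquad∎$$

Let $\mathcal Z_+$ be the set of triples with $d_+^\pi(z)>0$ for some $\pi$. For $z\in\mathcal Z_+$ at step $h$, the return gap of Dann et al. (2021) is
$$\bar\Delta(z)=\Delta(z)\vee\frac1H\min_{\pi:\,d_+^\pi(z)>0}\mathbb E^\pi\Big[\sum_{t\le h}\Delta(z_t)\,\Big|\,z_h=z,\ \tau\le h\Big].$$

**Lemma 4.** The inequalities (3) hold, and $\Gamma\le2\sum_{z\in\mathcal Z_+}v(z)/\bar\Delta(z)$.

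*Proof.* Fix $\pi$. Every optimal step after $\tau$ belongs to the run of optimal steps that follows the most recent mistake. Such a run is an initial part of a trajectory of $\pi'$, where $\pi'$ is obtained from $\pi$ by replacing each suboptimal action with an optimal one. So the run after a mistake at $z$ has expected total variance at most $U(z)\le\rho\Delta(z)$. Summing over mistakes and using (2),
$$\sum_{z\in\mathcal Z_{\rm opt}}d_+^\pi(z)v(z)\le\rho\,(V_0^*-V_0^\pi).$$
For any $\rho'>\rho$, the function equal to $\Delta/2$ on $\mathcal Z_{\rm sub}$ and to $v/(2\rho')$ on $\mathcal Z_{\rm opt}$ is therefore admissible. Letting $\rho'\downarrow\rho$ proves the first inequality in (3).

Next fix $z=(h,s,a)$. Consider a policy that reaches $(h,s)$ with positive probability, plays $a$ there, and then follows any chosen continuation. This shows that $v(z)$ and $U(z)$ are at most $\mathrm{Var}^c_{\max}$.

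Under optimal play after step $h$, the reward at step $t$ plus $V^*_{t+1}(s_{t+1})-V_t^*(s_t)$ is a martingale difference with conditional variance $v(z_t)$. Given $s_{h+1}$, the expected sum of these variances is the variance of a return in $[0,H]$. Hence $U(z)\le H^2$, which completes (3).

Finally, bound the maximum in $\bar\Delta$ by a sum. This gives
$$\sum_{z\in\mathcal Z_+}d_+^\pi(z)\bar\Delta(z)\le(V_0^*-V_0^\pi)+\frac1H\sum_{h=1}^H\mathbb E^\pi\sum_{t\le h}\Delta(z_t)\le2(V_0^*-V_0^\pi).$$
So $\bar\Delta/2$, extended by $\infty$ outside $\mathcal Z_+$, is admissible. ∎

### A.3 The backup

The next lemma is a form of the monotonicity property of Z. Zhang et al. (2021).

**Lemma 5.** On $[0,H]^S$, the map $T_{z,j}$ is nondecreasing in each coordinate and is 1-Lipschitz for the supremum norm.

*Proof.* Consider the segment from $V$ to $V'$. Along it, $\mathbb V_{\widehat P}$ is a polynomial of degree at most two. So the segment splits into finitely many pieces, on each of which one branch of the maximum in (4) is used. We assign ties to the constant branch.

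With the constant branch, the gradient is $\widehat P$. The other branch is used at $W$ only if $\sqrt{\mathbb V_{\widehat P}(W)}>2H\sqrt{\ell_j/n}$. There the gradient has coordinates
$$\widehat P(s)\left(1+2\sqrt{\ell_j/n}\;\frac{W(s)-\widehat PW}{\sqrt{\mathbb V_{\widehat P}(W)}}\right),$$
which are nonnegative and sum to one. Integrating along the segment gives $T_{z,j}V'-T_{z,j}V=p(V'-V)$ for some probability vector $p$. ∎

## Appendix B. Proof of the main theorem

Both upper bounds follow from one inequality. Write $\bar n_K(z)=\sum_{k\le K}d_+^{\pi^k}(z)$.

**Proposition 1.** There is a universal constant $C\ge1$ with the following property. Fix $\gamma\in(0,1]$, and let $L_\gamma=\log(3N/\gamma)$ and $\iota_\gamma=\log(3NL_\gamma/\delta)$. With probability at least $1-\delta$, for all finite $K$,
$$\mathrm{Regret}(K)\le C\Big(\sum_z\sqrt{\iota_\gamma v(z)\bar n_K(z)}+NHL_\gamma\iota_\gamma+\gamma H^2\sum_{k\le K}\mathbb P^{\pi^k}[\tau\le H]\Big).\tag{7}$$

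The parameter $\gamma$ appears only in the analysis.

We generate the interaction from independent tables. Each $z$ has an infinite i.i.d. sequence of rewards and next states, and its $i$-th visit reads the $i$-th entry. Each batch is then a fixed block of a table.

A triple is visited at most once per episode. Batch $j$ is in use at its $i$-th visit exactly when $2^{j+1}\le i<2^{j+2}$. Consequently,
$$\text{a batch of size $n$ is in use for at most $2n$ visits, and $n>i/4$ at visit $i\ge2$.}\tag{8}$$

### B.1 Good event and auxiliary values

Let $J$ be the least $j$ with $18H\sqrt{S\ell_j/2^j}\le\gamma$. Then $J\ge1$. Since $\ell_{j+1}\le2\ell_j$, the inequality holds for every $j\ge J$. Call batch $j$ *large* if $j\ge J$ and *small* otherwise.

By minimality, $2^J\le648H^2S\ell_J/\gamma^2$, so $J\lesssim L_\gamma+\log\ell_J$. Substituting in $\ell_J=\ell_0+2\log(J+1)$ gives
$$\ell_J\le\ell_0+2\log L_\gamma+2\log(1+\log\ell_J)+O(1).$$
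The third term on the right is at most $\ell_J/2+O(1)$. Hence
$$\ell_J\lesssim\iota_\gamma,\qquad J\lesssim L_\gamma+\iota_\gamma,\qquad\log(1+2^J/\ell_J)\lesssim L_\gamma.\tag{9}$$

Let $\mathcal E$ be the event that every batch $(z,j)$, with $z$ at step $h$, satisfies two conditions:

- Inequalities (5) and (6) hold with $t=\ell_j$ and $b=H$, both for its rewards and for the values $V^*_{h+1}(s')$ of its next states.
- The total variation distance between $\widehat P$ and $P_z$ is at most $\sqrt{S\ell_j/2^j}$.

By Hoeffding's inequality and a union bound over sets of states, the second condition fails with probability at most $2^Se^{-2S\ell_j}\le e^{-\ell_j}$. Therefore
$$\mathbb P[\mathcal E^c]\le9\sum_{z,j}e^{-\ell_j}\le18\delta/22.$$

Define $\widetilde Q^k$ and $\widetilde V^k$ by the recursion of Algorithm 1 with one change. Whenever the batch in use at $z$ is large, replace its backup by the exact map $V\mapsto r_z+P_zV$. These auxiliary values always lie in $[0,H]$. Put $D^k=\widetilde V^k-V^*$.

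**Lemma 6.** On $\mathcal E$, for all $k,h,s$,
$$D_h^k(s)\ge0,\qquad\widetilde V_h^k(s)-\widetilde Q^k(h,s,\pi_h^k(s))\le2H\gamma.$$

*Proof.* We prove the first claim by backward induction. Suppose $\widetilde V^k_{h+1}\ge V^*_{h+1}$. For a small batch, Lemma 5 and two applications of (6) give
$$T_{z,j}\widetilde V^k_{h+1}\ge T_{z,j}V^*_{h+1}\ge Q^*(z).$$
The exact backup and the value $H$ are also at least $Q^*(z)$. So $\widetilde Q^k\ge Q^*$ at step $h$.

For a large batch, let $\alpha=H\sqrt{S\ell_j/2^j}$, and note that $\ell_j\le2^j$. For any $V\in[0,H]^S$ we have $|\hat r-r_z|\le2\alpha$ and $|(\widehat P-P_z)V|\le\alpha$. The three bonus terms in (4) are at most $4\alpha$, $\alpha$ and $10\alpha$. Hence
$$|T_{z,j}V-r_z-P_zV|\le18\alpha\le\gamma.$$
With Lemma 5, backward induction gives $|Q^k-\widetilde Q^k|\le(H-h+1)\gamma$ at step $h$. The second claim follows because $\pi^k$ is greedy for $Q^k$. ∎

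### B.2 Model errors

Consider a small batch $(z,j)$ of size $n$ and a function $f$ with values in $[-H,H]$. Let $\chi_{z,j}(f)$ be the least $t\ge0$ such that
$$(\widehat P-P_z)f\le\sqrt{\frac{2\mathbb V_{P_z}(f)\,t}{n}}+\frac{2Ht}{n}\quad\text{and}\quad\mathbb V_{\widehat P}(f)\le2\mathbb V_{P_z}(f)+\frac{4H^2t}{n}.\tag{10}$$
For fixed $f$, Lemma 2 gives $\mathbb P[\chi_{z,j}(f)>t]\le2e^{-t}$.

For $z$ at step $h$ and episode $k$, define
$$(\eta^k(z),\kappa^k(z))=\begin{cases}(1,0)&\text{if $z$ has no completed batch,}\\ \big(1\wedge(\ell_J/2^j),\ \chi_{z,j}(D^k_{h+1})/2^j\big)&\text{if the small batch $j$ is in use,}\\ (0,0)&\text{if a large batch is in use.}\end{cases}$$
Both quantities are determined before episode $k$. We write $z_h^k$ for the triple visited at step $h$ of that episode. The next lemma is a version of the profile argument of Z. Zhang et al. (2024).

**Lemma 7.** With probability at least $1-e^{-\ell_0}$,
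$$\sum_{k=1}^\infty\sum_{h=1}^H\kappa^k(z_h^k)\le10NJ\log(2N)+4\ell_0\lesssim NL_\gamma\iota_\gamma.$$

*Proof.* A *schedule* is a word over $\mathcal Z$ in which each triple occurs exactly $J+1$ times. Its length is at most $2NJ$, so there are at most $N^{2NJ}$ schedules.

A prefix $u$ of a schedule defines values $\widetilde V^u$ by the auxiliary recursion, as follows. A triple that occurs $c$ times in $u$ has no completed batch if $c=0$. It uses batch $c-1$ if $1\le c\le J$, and the exact backup if $c=J+1$. For fixed $u$, the function $\widetilde V^u_{h+1}$ depends only on the tables at steps after $h$.

Fix a schedule $\xi$. For $z$ at step $h$ and $j<J$, consider the prefixes of $\xi$ in which $z$ occurs exactly $j+1$ times. Let $c_{z,j}\ge1$ be their number. Let $X^\xi_{z,j}$ be the maximum of $\chi_{z,j}(\widetilde V^u_{h+1}-V^*_{h+1})$ over these prefixes.

Condition on the tables at steps after $h$. The variables $X^\xi_{z,j}$ at step $h$ then depend on disjoint batches, so they are independent. Their conditional tails are at most $2c_{z,j}e^{-t}$. Thus
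$$\mathbb E\big[e^{X^\xi_{z,j}/2}\,\big|\,\text{tables after step }h\big]\le1+\int_0^\infty\tfrac12e^{t/2}\min\{1,2c_{z,j}e^{-t}\}\,dt=\sqrt{8c_{z,j}}.$$
For each $z$ we have $\sum_{j<J}c_{z,j}\le2NJ$, so $\prod_{j<J}c_{z,j}\le(2N)^J$ by the AM–GM inequality. Integrating out the tables in the order $h=1,\dots,H$ gives
$$\mathbb E\exp\Big(\tfrac12\sum_{z}\sum_{j<J}X^\xi_{z,j}\Big)\le(16N)^{NJ/2}.$$
Apply Markov's inequality and a union bound over schedules. With probability at least $1-e^{-\ell_0}$, every schedule satisfies
$$\sum_z\sum_{j<J}X^\xi_{z,j}\le5NJ\log(2N)+2\ell_0.$$

In the actual run, write down $z$ whenever one of its batches $0,\dots,J$ is completed. This produces a finite word, which we extend to a schedule $\xi$. Each $\widetilde V^k$ equals $\widetilde V^u$, where $u$ is the prefix written before episode $k$. Hence $\kappa^k(z)\le X^\xi_{z,j}/2^j$ while the small batch $j$ is in use. By (8), that batch contributes at most $2X^\xi_{z,j}$ to the sum.

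The last inequality in the lemma follows from (9) and $\log(2N)\le L_\gamma\wedge\iota_\gamma$. ∎

### B.3 Estimating surpluses

For $z=(h,s,\pi_h^k(s))$, define
$$e^k(z)=\widetilde V_h^k(s)-r_z-P_z\widetilde V^k_{h+1},\qquad w^k(z)=\mathbb V_{P_z}(D^k_{h+1}),\qquad x^k(z)=1\wedge\big(\eta^k(z)+\kappa^k(z)+2\gamma\big).$$
We omit $k$ and $z$ when they are clear. Note that $\eta\le x\le1$ and $v,w\le H^2$.

**Lemma 8.** On $\mathcal E$, we have $e\le6\sqrt{v\eta}+5\sqrt{wx}+22Hx$.

*Proof.* If $x=1$, use $e\le H$. Otherwise $x=\eta+\kappa+2\gamma$, and Lemma 6 gives
$$e\le2H\gamma+\widetilde Q^k(z)-r_z-P_z\widetilde V^k_{h+1}.$$
For a large batch the right side is at most $2H\gamma$, which suffices.

For a small batch of size $n$ we have $\ell_j/n\le\eta$, and
$$e\le2H\gamma+(\hat r-r_z)+(\widehat P-P_z)V^*_{h+1}+(\widehat P-P_z)D^k_{h+1}+\text{bonus},$$
where the bonus is the sum of the last three terms of (4).

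The standard deviations of the reward and of $V^*_{h+1}(s')$ sum to at most $\sqrt{2v}$. So (5) and (10) give
$$(\hat r-r_z)+(\widehat P-P_z)V^*_{h+1}\le2\sqrt{v\eta}+2H\eta,\qquad(\widehat P-P_z)D^k_{h+1}\le\sqrt{2w\kappa}+2H\kappa.$$
The same two displays and the triangle inequality for standard deviations give
$$\hat\sigma+\sqrt{\mathbb V_{\widehat P}(\widetilde V^k_{h+1})}\le2\sqrt v+2H\sqrt\eta+\sqrt{2w}+2H\sqrt\kappa.$$
The bonus is at most $2\sqrt\eta$ times this quantity, plus $14H\eta$. Using $2\sqrt{\eta\kappa}\le\eta+\kappa$, we get
$$\text{bonus}\le4\sqrt{v\eta}+2\sqrt{2w\eta}+20H\eta+2H\kappa.$$
Adding these bounds proves the lemma, since $3\sqrt2\le5$. ∎

### B.4 Regret of one episode

Fix the data before episode $k$. For a fresh trajectory of $\pi^k$, write
$$\langle f\rangle_k=\mathbb E^{\pi^k}\sum_{h=\tau}^Hf(z_h).$$
The next lemma removes $w$ from the bound at no extra cost in $H$.

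**Lemma 9.** On $\mathcal E$, for every $k$,
$$\langle w^k\rangle_k\le4900H^2\langle x^k\rangle_k\qquad\text{and}\qquad V_0^*-V_0^{\pi^k}\le6\big\langle\sqrt{v\eta^k}\big\rangle_k+372H\langle x^k\rangle_k.$$

*Proof.* Drop the index $k$. At $z=(h,s,\pi_h(s))$, write $D=D_h(s)$ and $y=P_zD_{h+1}$. Both lie in $[0,H]$ by Lemma 6. The definitions give
$$D-y=e-\Delta.\tag{11}$$
The event $\{\tau\le h\}$ is determined by $s_1,\dots,s_h$. So for any nonnegative functions $\Phi_h$ with $\Phi_{H+1}=0$, the tower property and telescoping give
$$\big\langle P_z\Phi_{h+1}-\Phi_h(s)\big\rangle=-\mathbb E^\pi[\Phi_\tau(s_\tau)]\le0.\tag{12}$$
Put $\Psi=\langle(D^2-y^2)_+\rangle$ and $X=\langle x\rangle$. We apply (12) to three potentials.

*First potential.* Take $\Phi_h=D_h$. By (2), (11), Lemma 8 and Cauchy–Schwarz,
$$V_0^*-V_0^\pi=\langle\Delta\rangle\le\langle e\rangle\le6\langle\sqrt{v\eta}\rangle+5\sqrt{\langle w\rangle X}+22HX.\tag{13}$$

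*Second potential.* Take $\Phi_h=D_h^2$. Then
$$\langle w\rangle=\langle P_zD_{h+1}^2-y^2\rangle\le\langle D^2-y^2\rangle\le\Psi.\tag{14}$$

*Third potential.* Take $\Phi_h=D_h^2/(3H^2+G_h)$, with $G$ from Lemma 3. The denominator lies in $[3H^2,6H^2]$, and $P_zG_{h+1}=G_h(s)-v(z)$. By Cauchy–Schwarz,
$$\begin{aligned}P_z\Phi_{h+1}&\ge\frac{y^2}{3H^2+G_h(s)-v}\ \ge\ \frac{y^2}{3H^2+G_h(s)}+\frac{vy^2}{36H^4}\\&\ge\Phi_h(s)-\frac{(D^2-y^2)_+}{3H^2}+\frac{vy^2}{36H^4}.\end{aligned}$$
Hence (12) gives
$$\langle vy^2\rangle\le12H^2\Psi.\tag{15}$$

It remains to bound $\Psi$. Let $q=(D-y)_+$. By (11) and Lemma 8,
$$q\le6\sqrt{vx}+5\sqrt{wx}+22Hx\le33H\sqrt x.$$
We have $(D^2-y^2)_+=2yq+q^2$. Use the first bound on $q$ in $2yq$ and the second in $q^2$. Then Cauchy–Schwarz, $y\le H$, (14) and (15) give
$$\Psi\le12\sqrt{\langle vy^2\rangle X}+10H\sqrt{\langle w\rangle X}+(44+1089)H^2X\le52H\sqrt{\Psi X}+1133H^2X.$$
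This quadratic inequality implies $\sqrt\Psi\le70H\sqrt X$. Both claims now follow from (14) and (13). ∎

### B.5 Final calculations

*Proof of Proposition 1.* Let $\tau_k$ be the step of the first mistake in episode $k$. Let $n_K(z)$ count the visits to $z$ that occur at steps $h\ge\tau_k$ of episodes $k\le K$.

We apply Lemma 1 with $t=\ell_0$ to at most $N+2$ sequences. Outside an event of probability $(N+2)e^{-\ell_0}$, for all $K$ and $z$,
$$n_K(z)\le2\bar n_K(z)+\ell_0,\tag{16}$$
$$\sum_{k\le K}\big\langle\sqrt{v\eta^k}\big\rangle_k\le2\sum_{k\le K}\sum_{h\ge\tau_k}\sqrt{v(z_h^k)\eta^k(z_h^k)}+2H^2\ell_0,\tag{17}$$
$$\sum_{k\le K}\big\langle1\wedge(\eta^k+\kappa^k)\big\rangle_k\le2\sum_{k\le K}\sum_{h\ge\tau_k}\big(1\wedge(\eta^k+\kappa^k)\big)(z_h^k)+2H\ell_0.\tag{18}$$
These inequalities, the event $\mathcal E$ and Lemma 7 hold together except with probability
$$18\delta/22+(N+3)e^{-\ell_0}\le\delta.$$

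By (8), we have $\eta\le1\wedge(4\ell_J/i)$ at the $i$-th visit to a triple. The $i$-th visit counted by $n_K(z)$ is at least the $i$-th visit overall. So the double sum in (17) is at most $4\sum_z\sqrt{\ell_Jv(z)n_K(z)}$. Using (16), (9) and $v\le H^2$,
$$\sum_{k\le K}\big\langle\sqrt{v\eta^k}\big\rangle_k\lesssim\sum_z\sqrt{\iota_\gamma v(z)\bar n_K(z)}+NH\iota_\gamma.\tag{19}$$

From visit $2^{J+1}$ onward, $\eta=0$. Since $1\wedge(a/i)\le2a/(a+i)$ for $a>0$, (9) gives
$$\sum_{k,h}\eta^k(z_h^k)\le8N\ell_J\log\Big(1+\frac{2^{J+1}}{4\ell_J}\Big)\lesssim NL_\gamma\iota_\gamma.$$
Combining this with Lemma 7 and (18),
$$\sum_{k\le K}\langle x^k\rangle_k\lesssim NL_\gamma\iota_\gamma+\gamma H\sum_{k\le K}\mathbb P^{\pi^k}[\tau\le H].\tag{20}$$
Sum Lemma 9 over $k$ and insert (19) and (20). This proves (7). ∎

*Proof of Theorem 1.* Fix a finite $K$ and write $\mathcal R=\mathrm{Regret}(K)$. Every admissible $g$ satisfies $\sum_zg(z)\bar n_K(z)\le\mathcal R$. Apply Cauchy–Schwarz and take the infimum over $g$ to obtain
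$$\sum_z\sqrt{v(z)\bar n_K(z)}\le\sqrt{\Gamma\mathcal R}.\tag{21}$$
Choose $\gamma=\Delta_{\min}/(2CH^2)$. Since $\Delta_{\min}\le H$, we have $\gamma\le1$, $L_\gamma\lesssim L$ and $\iota_\gamma\lesssim\iota$. By (2), the last term of (7) contributes at most $\mathcal R/2$. Therefore
$$\mathcal R\le2C\sqrt{\iota_\gamma\Gamma\mathcal R}+2CNHL_\gamma\iota_\gamma,\qquad\text{so}\qquad\mathcal R\le4C^2\Gamma\iota_\gamma+4CNHL_\gamma\iota_\gamma.$$
Neither the event nor this bound depends on $K$. Let $K\to\infty$ and apply (3). ∎

*Proof of Theorem 2.* Choose $\gamma=1/K$. The last term of (7) is then at most $CH^2$. Using (21) as above gives the bound with $\Gamma\iota'$. For the other bound, Cauchy–Schwarz gives
$$\sum_z\sqrt{v(z)\bar n_K(z)}\le\sqrt{N\sum_zv(z)\bar n_K(z)}\le\sqrt{NK\,\mathrm{Var}_{\max}}.\qquad∎$$

## Appendix C. Regret Lower Bound

We use the standard change of measure (see Garivier et al., 2019). Waiting states and trees appear in the instances of Domingues et al. (2021). The use of tied actions in part (b) follows Xu et al. (2021).

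### C.1 Three tools

Let $\lambda=\log(1/(2\delta))$. Then $\lambda\ge8\log2$ and $\lambda\gtrsim\log(1/\delta)$. Let $\Lambda=\sum_{k,h}\Delta(z_h^k)$ be the realized sum of gaps.

**Realized gaps and regret.** For $f,g>0$, we have Lenglart's inequality
$$\mathbb P[\Lambda\ge g,\ \mathrm{Regret}(\infty)\le f]\le f/g.\tag{22}$$
To see this, count the realized gaps only in episodes $k$ with $\mathrm{Regret}(k)\le f$. This condition is known once $\pi^k$ is chosen, so the count has mean at most $f$ by (2). The count equals $\Lambda$ when $\mathrm{Regret}(\infty)\le f$, and Markov's inequality gives (22).

In particular, on an MDP with $\Delta_{\min}\ge\Delta$, a $\delta$-reliable algorithm satisfies
$$\mathbb P[\Lambda\ge F(\Delta)/\delta]\le2\delta.\tag{23}$$

**Change of measure.** Suppose two MDPs $M$ and $M'$ differ only in the reward law at one triple $z$, and $\mathrm{KL}(R_z\|R_z')\le\beta$. Put $t=\lfloor\lambda/(8\beta)\rfloor$. Let $E$ be an event that depends on the table of $z$ only through its first $t$ entries. The event that $z$ is visited at most $t$ times has this property. Then
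$$\mathbb P_{M'}[E]\le2\delta\quad\Longrightarrow\quad\mathbb P_M[E]\le1/4.\tag{24}$$
Indeed, data processing gives
$$\lambda/8\ge t\beta\ge\mathrm{kl}(\mathbb P_M[E],\mathbb P_{M'}[E])\ge\lambda\,\mathbb P_M[E]-\log2,$$
where $\mathrm{kl}$ is the binary relative entropy.

**Combining events.** Suppose finitely many events $E_i$ each have probability at most $1/4$, and let $\omega_i>0$. By Markov's inequality, with probability at least $1/2$,
$$\sum_i\omega_i\mathbf 1\{E_i^c\}\ge\tfrac12\sum_i\omega_i.\tag{25}$$

### C.2 Proof of Theorem 3

All instances have deterministic transitions and an absorbing state $\bot$ with reward zero. A *corridor* is a state at which action 1 waits, meaning that it stays in the same state. Every other action is an *exit* and leads to $\bot$. Exits at different steps count as different triples. Waiting pays zero before step $H$.

Because transitions are deterministic, the gaps in an episode sum to $V_1^*(s_1)$ minus the sum of the mean rewards along its path.

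**Part (a).** Use $S-1$ corridors and a uniform initial distribution over them. Waiting at step $H$ pays $H/2$. Assign one given pair $(\Delta_z,\sigma_z)$ to each exit $z$. That exit pays $H/2-\Delta_z\pm\sigma_z$, with equal probabilities. Waiting is always optimal and has variance zero. So the gaps and variances are as required, and $\rho=0$.

For an exit $z$, form $M'$ by changing the two probabilities to $1/2\pm\Delta_z/\sigma_z$. Its mean becomes $H/2+\Delta_z$, and
$$\mathrm{KL}(R_z\|R_z')=-\tfrac12\log(1-4\Delta_z^2/\sigma_z^2)\le3\Delta_z^2/\sigma_z^2.$$
Let $E_z$ be the event that $z$ is visited at most $t_z=\lfloor\lambda\sigma_z^2/(24\Delta_z^2)\rfloor$ times in total.

In $M'$, an episode that starts in the corridor of $z$ and does not use $z$ adds at least $\Delta_z$ to $\Lambda$. So $\Lambda=\infty$ almost surely on $E_z$ in $M'$. By (23) and (24), $\mathbb P_M[E_z]\le1/4$.

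Apply (25) with weights $\Delta_z(t_z+1)$. With probability at least $1/2$,
$$\Lambda\ge\frac\lambda{48}\sum_z\frac{\sigma_z^2}{\Delta_z}.$$
Finally apply (22), with $g$ equal to the right side and $f=g/20$. The claim holds with probability at least $1/2-1/20$.

**Part (b).** Use the same corridors and initial distribution. Exits at step 1 pay exactly $H/2$. Later exits pay $H/2-\Delta\pm\sigma$ with equal probabilities, and waiting at step $H$ pays $H/2-\Delta$.

The only suboptimal triples are the waits at step 1. Each has gap $\Delta$, variance zero and $U=\sigma^2$. There are $(S-1)(A-1)(H-1)\ge N/8$ later exits, and each use of one adds $\Delta$ to $\Lambda$.

The change of measure from (a) raises the mean of any chosen later exit to $H/2+\Delta$. The same argument therefore gives, with probability at least $1/2-1/20$,
$$\mathrm{Regret}(\infty)\gtrsim N\lambda\sigma^2/\Delta\ge\rho|\mathcal Z_{\rm opt}|\lambda.$$

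**Part (c).** *The instance.* There are $m$ initial states. Put $\Delta_i=4^{-i}H/2$ for $1\le i\le m$. At initial state $i$, action 1 pays $H/4-\Delta_i$ and leads to the root of a common binary tree. Every other action pays $H/2$ and leads to $\bot$.

The tree has zero rewards and $S-1$ leaves, all at depth $d=\lceil\log_2(S-1)\rceil$. Actions select children, and state labels are reused across steps. The leaves are corridors, entered at step $d+2$. Each corridor exit pays $H/4$, as does waiting at step $H$.

There are $(S-1)(A-1)(H-d-1)\ge N/8$ corridor exits. The only positive gaps are $\Delta_1,\dots,\Delta_m$.

*The alternatives.* For an index $i$ and a corridor exit $z$, define $M_{i,z}$ by letting $z$ pay $3H/4$ with probability $4\Delta_i/H\le1/2$, and $H/4$ otherwise. Assumption 1 still holds. The mean of $z$ rises by $2\Delta_i$, and the divergence is
$$-\log(1-4\Delta_i/H)\le8\Delta_i/H.$$
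The positive gaps of $M_{i,z}$ have the form $2\Delta_i$ or $|\Delta_{i'}-2\Delta_i|$, so they are all at least $\Delta_m$. Set
$$t_i=\Big\lfloor\frac{\lambda H}{64\Delta_i}\Big\rfloor,\qquad n_0=t_m+\Big\lceil\frac{F(\Delta_m)}{\delta\Delta_m}\Big\rceil.$$
These numbers do not depend on the initial distribution.

*The initial distribution.* Let $\mu(i)$ be proportional to $\varepsilon^i$. Let $K_i$ be the number of episodes before an initial state larger than $i$ first appears, with $K_0=0$ and $K_m=\infty$. Let $\mathcal B$ be the event that each $i$ appears at least $n_0$ times in the first $K_i$ episodes.

The first $n_0$ initial states that are at least $i$ all equal $i$ with probability at least $(1-\varepsilon)^{n_0}$. We can therefore choose $\varepsilon>0$ so small that $\mathbb P[\mathcal B]\ge0.9$.

*Every exit is tested at every scale.* Let $n_{i,z}$ be the number of visits to $z$ in the first $K_i$ episodes, and let
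$$E_{i,z}=\mathcal B\cap\{n_{i,z}\le t_i\}.$$
Both $\mathcal B$ and $K_i$ depend only on the initial states. So $E_{i,z}$ depends on the table of $z$ only through its first $t_i$ entries.

In $M_{i,z}$, an episode that starts at $i$ and does not use $z$ adds at least $\Delta_i$ to $\Lambda$. Hence, in that MDP, $E_{i,z}$ implies
$$\Lambda\ge(n_0-t_i)\Delta_i\ge F(\Delta_m)/\delta.$$
By (23) and (24), $\mathbb P_M[E_{i,z}]\le1/4$ in the original MDP $M$.

*Summing the costs.* In $M$, an episode in $(K_{i-1},K_i]$ starts at a state at most $i$. If it uses a corridor exit, it adds at least $\Delta_i\ge\frac34\sum_{i'\ge i}\Delta_{i'}$ to $\Lambda$. Therefore
$$\Lambda\ge\tfrac34\sum_{i,z}\Delta_i\,n_{i,z}.$$
Apply (25) with weights $\Delta_i(t_i+1)\ge\lambda H/64$, and intersect with $\mathcal B$. With probability at least $0.4$, we get $\Lambda\gtrsim mNH\lambda$.

By (22) with $f=g/20$, we have $\mathrm{Regret}(\infty)\gtrsim mNH\lambda$ with probability at least $0.35$. Since $\log(H/\Delta_{\min})=(2m+1)\log2$, this proves (c). ∎

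**Remark 2 (The leading term is also strictly smaller).** Take the instance in (b) with $H\ge4$ and $\sigma=1$. Replace one corridor by a corridor from (a) with $\sigma_z=H/4$ and $\Delta_z=H/16$. Then $\mathrm{Var}^c_{\max}=H^2/16$ and $\rho=1/\Delta$. The noisy exits of the unchanged corridors have return gap $\Delta/H$.

As $\Delta\to0$, and ignoring logarithms, the bound (1) is of order $SAH^3/\Delta$. The return-gap complexity $\sum_zv(z)/\bar\Delta(z)$ is of order $SAH^2/\Delta$. Theorem 1 gives order $SAH/\Delta$.
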